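# Bounded Patil approximants without analytic continuation: the case of compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Patil's approximants $g_\lambda$ recover a Hardy function of the upper half plane from its trace $g$ on a set $E$. For an interval, and for meromorphic data obeying a growth condition, Gomari Buanani showed that their boundedness off $E$ detects analytic continuation. We determine how far this criterion extends to compact sets of positive measure and data in $L^2(E)$. On the Smith–Volterra–Cantor set we construct data with no meromorphic continuation whose approximants tend to zero, or to any prescribed continuous function, locally uniformly on $\mathbb R\setminus E$. We characterize the compact sets on which every continuous function is such a limit. Boundedness almost everywhere off $E$ forces analytic continuation, for all sets with given gap lengths $\ell_1\ge\ell_2\ge\cdots$, if and only if $\limsup\ell_n^{1/n}<1$.*

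## 1 Introduction

Let $E\subset\mathbb R$ be a compact set of positive measure. Following Carleman, Goluzin and Krylov, Patil [9] recovered a Hardy function from its boundary values $g$ on a set of positive measure, as the limit of explicit functions $g_\lambda$. These functions are defined for every $g\in L^2(E)$. Measured data are seldom exact traces, so one wants to know how $g_\lambda$ behaves for general $g$.

In norm the answer is classical: $\|g_\lambda\|_{H^2}$ stays bounded exactly when $g$ is the trace of an $H^2$ function. See [2] for the history and the related extremal problems. For an arc, Baratchart, Grimm, Leblond and Partington [1] obtained sharp rates and pointwise convergence results.

Gomari Buanani [4, Theorems 3 and 4, Corollary 1] gave a pointwise criterion. He takes an interval $E$ and data which continue meromorphically, with finitely many poles and under a growth condition. Then $g_\lambda(x)=O(1)$ off $E$ exactly when no pole lies in the upper half plane.

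Our aim is to find out when boundedness off $E$ forces analytic continuation, with no prior assumption on $g\in L^2(E)$. Continuation is always understood through nontangential limits. We attach to $E$ a number $\gamma(E)\in[0,\infty]$ and prove the following.

- If $\gamma(E)=0$, every continuous function on $\mathbb R\setminus E$ is the locally uniform limit of $g_\lambda$ for a dense set of data. These data can be chosen with no meromorphic continuation from any subset of positive measure (Theorem 2).
- If $\gamma(E)>0$, boundedness almost everywhere off $E$ forces $g_\lambda$ to converge in the upper half plane. Every locally uniform limit on $\mathbb R\setminus E$ is then the boundary function of an analytic function (Theorem 3).
- In terms of gap lengths alone, exponential decay is the exact condition for boundedness to force continuation of $g$ (Theorem 4).

The first statement resembles Menshov's null series and representation theorem, and we use his scheme of successive corrections. It has no counterpart for power series, which admit no null series; see Kozma and Olevskii [7]. The last statement recalls the uniqueness theorems for series of simple fractions with rapidly decreasing coefficients, due to Beurling and, in sharp form, Sibilev [11]. We do not use those theorems.

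Section 2 computes the approximants of a family of special functions. Section 3 contains the construction and its converse. Section 4 gives geometric criteria and examples.

**Notations.**

1. $\mathbb C_\pm$ are the open half planes, $f_\pm$ are boundary values from $\mathbb C_\pm$, and $H^2=H^2(\mathbb C_+)$. Unmarked boundary values are taken from above.
2. $\mathcal C\mu(z)=\int (t-z)^{-1}d\mu(t)$, and $\mathcal P$ is the Poisson integral. Functions on $E$ are extended by zero.
3. $\|\cdot\|_E$ and $\|\cdot\|_\sigma$ are the norms of $L^2(E)$ and $L^2(\sigma)$.
4. $R\ge4$ is fixed with $E\subset[-R/4,R/4]$. The letters $C,c$ denote positive constants.
5. For a compact $T\subset\mathbb R$ with $|T|>0$, put $\Omega_T=\{x+iy:\operatorname{dist}(x,T)<y<\operatorname{diam}T\}$. This is a Jordan domain with rectifiable boundary. For these domains and the Lusin–Privalov uniqueness theorem, see [6].

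## 2 Boundary value functions

Put $\Phi=\mathcal C\chi_E$. Then $0<\Im\Phi<\pi$ in $\mathbb C_+$, and $\Phi_\pm=u\pm i\pi\chi_E$ a.e., where $u$ is real and belongs to $L^p(\mathbb R)$ for $1<p<\infty$.

With $\xi=\frac1{2\pi}\log(1+\lambda)$, Patil's auxiliary function $h_\lambda$ is a unimodular multiple of $e^{i\xi\Phi}$. The approximants of $g\in L^2(E)$ are therefore
$$
g_\lambda=\frac{\lambda}{1+\lambda}G_\xi,\qquad G_\xi=\frac{e^{\pi\xi+i\xi\Phi}}{2\pi i}A_\xi,\qquad A_\xi=\mathcal C(e^{-i\xi u}g).\tag{1}
$$
They are analytic in $\mathbb C\setminus E$. Since the Riesz projection $\Pi$ is a contraction,
$$
\|e^{-\pi\xi\chi_{\mathbb R\setminus E}}G_\xi\|_{L^2(\mathbb R)}\le\|g\|_E.\tag{2}
$$

**Theorem 1** (Patil [9]; Mukherjee's half plane version, see [4, Theorem 2]). *If $g$ is the trace of $F\in H^2$, then $g_\lambda\to F$ in $H^2$.*

### 2.1 General data

**Proposition 1.** *The function $g_\lambda$ is the only $G$, analytic off $E$ and in $H^2$ of both half planes, such that*
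$$
(1+\lambda)G_+-G_-=\lambda g\quad\text{a.e. on }E.\tag{3}
$$
*Moreover, $g_\lambda\to g$ in $L^2(E)$.*

**Proof.** By (1) and the Plemelj formula, $g_\lambda$ satisfies (3). Any $G$ in the stated class is determined by its jump $j=G_+-G_-\in L^2(E)$, and $G_+=\Pi j$. With $\mathcal T=\chi_E\Pi\chi_E$, equation (3) reads $(1+\lambda\mathcal T)j=\lambda g$.

The operator $\mathcal T$ is positive, so $j$ is unique. It is also injective on $L^2(E)$, since a function of $H^2(\mathbb C_-)$ vanishing off $E$ is zero. The spectral theorem gives $g_\lambda|_E=\lambda\mathcal T(1+\lambda\mathcal T)^{-1}g\to g$. ∎

For instance, let $f(z)=1/(z-w)$ with $\Im w<0$. By Proposition 1, the approximants of its trace are
$$
f_\lambda=\big(1-e^{i\xi(\Phi-\Phi(w))}\big)f.\tag{4}
$$
They tend to $f$ uniformly on $\overline{\mathbb C_+}\setminus E$. These fractions span a dense subspace of $L^2(E)$.

### 2.2 Special data

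The function $m=e^\Phi$ maps $\mathbb C_+$ into itself and equals $1-|E|/z+\cdots$ at infinity. Its boundary values from both sides are $-e^u$ a.e. on $E$ and $e^u$ off $E$. Hence
$$
m=1+\mathcal C\sigma,
$$
where $\sigma$ is a positive singular measure on $E$ of mass $|E|$. This is Markov's exponential representation [8]. The same reasoning applies to $-1/m$, so
$$
|m(z)|^{\pm1}\le1+|E|/|\Im z|.\tag{5}
$$

Let $\varphi\in L^2(\sigma)$. Since $\sigma$ is singular, the two boundary values of $\mathcal C(\varphi\sigma)$ agree a.e. Clark's theorem [3], for the inner function $(m-i)/(m+i)$, gives
$$
\frac{\mathcal C(\varphi\sigma)}{m\pm i}\in H^2(\mathbb C_\pm),\qquad \int_{\mathbb R}\frac{|\mathcal C(\varphi\sigma)|^2}{1+m^2}\,dx=\pi\|\varphi\|_\sigma^2.\tag{6}
$$
If $p$ is a polynomial of degree at most $n$, then
$$
r:=\mathcal C(p\sigma)=pm-q,\tag{7}
$$
where $q$ is a polynomial of degree at most $n$, real if $p$ is real.

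A *block* is a function
$$
f=e^{i\tau\Phi-\Phi^2-\Phi/2}\,\mathcal C(\varphi\sigma),\qquad\tau\ge0,\quad\varphi\in L^2(\sigma).
$$
This form is suggested by Rosenblum's diagonalization of Toeplitz operators [10].

**Proposition 2.** *A block belongs to $H^2$, and $\|f\|_E\le Ce^{-\pi\tau}\|\varphi\|_\sigma$. The approximants $f_\lambda$ of its trace tend to $f$ locally uniformly in $\mathbb C\setminus E$, and there*
$$
|f_\lambda|\le e^{(\Re\Phi)^2}|f|\qquad\text{for all }\lambda>0.\tag{8}
$$

**Proof.** The first two assertions follow from (6). Put $a(\eta)=(4\pi)^{-1/2}e^{-(\eta-\tau)^2/4}$, so that $\int a(\eta)e^{i\eta w}d\eta=e^{i\tau w-w^2}$. Define
$$
B_\lambda(w)=\int_{\mathbb R}\frac{\lambda}{1+\lambda+e^{2\pi\eta}}\,a(\eta)e^{i\eta w}\,d\eta,\qquad \phi=e^{-\Phi/2}\mathcal C(\varphi\sigma).
$$
Moving the contour to $\Im\eta=\pm1$ crosses only the simple pole $\xi\pm i/2$. Thus $|B_\lambda(w)|\le C_{\lambda,\tau}e^{-|\Re w|/2}$ for $|\Im w|\le\pi$. By (6), $B_\lambda(\Phi)\phi$ lies in $H^2$ of both half planes.

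On $E$ we have $\phi_-=-\phi_+$ and
$$
(1+\lambda)B_\lambda(u+i\pi)+B_\lambda(u-i\pi)=\lambda\int a(\eta)e^{i\eta(u+i\pi)}d\eta .
$$
So (3) holds, and $f_\lambda=B_\lambda(\Phi)\phi$.

The fraction in the definition of $B_\lambda$ lies in $(0,1)$ and tends to $1$. This gives the convergence. It also gives $|B_\lambda(w)|\le e^{-\tau\Im w+(\Im w)^2}$, which is (8). ∎

## 3 Asymptotic behavior

**Definition.** Put $\gamma(E)=\liminf_{n\to\infty}\gamma_n$, where
$$
\gamma_n=\sup\Big\{\frac1n\int_E\log^+|p|\,dx:\ p\text{ a polynomial},\ \deg p\le n,\ \|p\|_\sigma\le1\Big\}.
$$

The condition $\gamma(E)=0$ is an averaged, subsequential version of the regularity of measures studied by Stahl and Totik [12].

We shall use the inequality
$$
\log\max_{|\zeta|\le R}|p(\zeta)|\le\frac1{|E|}\int_E\log|p|\,dx+C_0\deg p.\tag{9}
$$
It suffices to check it for $p=z-w$. In that case $\log(R+|w|)-|E|^{-1}\int_E\log|x-w|\,dx$ is continuous in $w$ and vanishes at infinity.

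### 3.1 The case $\gamma(E)=0$

**Proposition 3.** *Suppose $\gamma(E)=0$. Let $K$ be the union of a compact subset of $\mathbb R\setminus E$ and a closed disc in $\mathbb C_+$. Let $\psi$ be continuous on $K$ and analytic near the disc. For each $\varepsilon>0$ there is a block $f$ with $\|f\|_E<\varepsilon$ and $|f-\psi|<\varepsilon$ on $K$.*

**Proof.** Divide $\psi$ by $e^{-\Phi^2-\Phi/2}$ and approximate it by a polynomial on $K\cap\mathbb R$. By Proposition 2, it is then enough to treat $\psi$ analytic near $K$, and to find $\tau$ and $\varphi$ with
$$
\|\varphi\|_\sigma\le\varepsilon e^{\pi\tau},\qquad |e^{i\tau\Phi}\mathcal C(\varphi\sigma)-\psi|<\varepsilon\quad\text{on }K.
$$
Suppose this is impossible. For each $\tau\ge1$, the Hahn–Banach theorem gives a complex measure $\rho$ on $K$, with $\|\rho\|\le1$, such that
$$
\Big|\int\psi\,d\rho\Big|\ge\varepsilon+\varepsilon e^{\pi\tau}\|H\|_\sigma,\qquad H(z)=\int\frac{e^{i\tau\Phi(\zeta)}}{z-\zeta}\,d\rho(\zeta).\tag{10}
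$$
In particular $\|H\|_\sigma\le Ce^{-\pi\tau}$. Also $|H(z)|\le1/\operatorname{dist}(z,K)$, because $\Im\Phi\ge0$ on $K$.

Apply the Bernstein–Walsh approximation theorem [13] on a finite union of closed intervals containing $E$ and missing $K$. It gives polynomials $p$ of degree at most $n$ with $|H-p|\le Ce^{-bn}$ on $E$, where $b>0$ and $C$ depend only on $E$ and $K$.

Take $\tau=bn/\pi$, and let $n\to\infty$ along a sequence with $\gamma_n\to0$. Then $\|e^{\pi\tau}p\|_\sigma\le C$, so
$$
\int_E\log^+(e^{\pi\tau}|H|)\,dx\le n\gamma_n+C=o(\tau).\tag{11}
$$

Consider $Z=e^{-i\tau\Phi}H$ on the connected open set $\Omega=\mathbb C\setminus(E\cup K)$. The function
$$
Y(z)=Z(z)-\int\frac{d\rho(\zeta)}{z-\zeta}=\int\frac{e^{i\tau(\Phi(\zeta)-\Phi(z))}-1}{z-\zeta}\,d\rho(\zeta)
$$
is bounded and analytic in all of $\mathbb C_+$. On $E$ we have $|Y|\le e^{\pi\tau}|H|+C$. On $\mathbb R\setminus E$ we have $|Y|\le C\tau$, since $\Phi$ is Lipschitz near $K$ and $|e^{iw}-1|\le\min(2,|w|)$ for $\Im w\ge0$.

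The inequality $\log|Y|\le\mathcal P[\log^+|Y|]$ and (11) now give
$$
\log|Y(z)|\le\log(C\tau)+\frac{o(\tau)}{\operatorname{dist}(z,E)},\qquad z\in\mathbb C_+.
$$
For $\Im z\le0$ we have $|Z(z)|\le e^{\tau\Im\Phi(z)}/\operatorname{dist}(z,K)$, with $\Im\Phi(z)\le0$.

Thus $|Z|\le e^{o(\tau)}$ on each compact subset of $\Omega$, and $|Z|\le Ce^{-c\tau}$ on a fixed disc in $\mathbb C_-$. By the two constants theorem, $Z\to0$ locally uniformly in $\Omega$. If $\Gamma\subset\Omega$ is a fixed cycle closely surrounding $K$, Cauchy's formula gives
$$
\int\psi\,d\rho=\frac1{2\pi i}\oint_\Gamma\psi Z\,dz\longrightarrow0.
$$
This contradicts (10). ∎

**Theorem 2.** *Suppose $\gamma(E)=0$. Let $\psi:\mathbb R\setminus E\to\mathbb C$ be measurable, let $g^0\in L^2(E)$, and let $\varepsilon>0$. There is $g\in L^2(E)$ with $\|g-g^0\|_E<\varepsilon$ such that $g_\lambda\to\psi$ a.e. on $\mathbb R\setminus E$, and locally uniformly there if $\psi$ is continuous. One may also impose either of the following conditions.*

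*(i) $g_\lambda\to F$ locally uniformly in $\mathbb C_+$, where $F$ is any prescribed analytic function.*

*(ii) No function meromorphic in $\mathbb C_+$ has nontangential limit $g$ on a subset of $E$ of positive measure.*

**Proof.** Choose increasing sets $K_n$ as in Proposition 3, so that every compact subset of $\mathbb R\setminus E$ or of $\mathbb C_+$ lies in some $K_n$.

On $\mathbb R\setminus E$, let $\psi_n$ be continuous and equal to $\psi$ outside a set of measure at most $2^{-n}$. Take $\psi_n=\psi$ if $\psi$ is continuous. On $\mathbb C_+$, put $\psi_n=F$ in case (i) and $\psi_n=(-1)^n$ in case (ii).

Let $S_0$ be a linear combination of the fractions in (4) with $\|S_0-g^0\|_E<\varepsilon/2$. By Proposition 3, choose successively blocks $f_n$ such that $S_n=S_{n-1}+f_n$ satisfies
$$
|S_n-\psi_n|\le2^{-n}\ \text{ on }K_n,\qquad\|f_n\|_E\le\varepsilon2^{-n-1}M_{n-1}^{-n},
$$
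where $M_n=2+\max_{k\le n}\|S_k\|_{H^2}$. Then $S_n$ converges in $L^2(E)$ to some $g$, with
$$
\|g-g^0\|_E<\varepsilon,\qquad \|g-S_n\|_E\le\varepsilon M_n^{-n}.
$$
By (1), $g_\lambda=(S_0)_\lambda+\sum_n(f_n)_\lambda$ off $E$.

Suppose that $z\in K_N$ and that $\psi_n(z)$ does not depend on $n\ge N$. Then $|f_n(z)|\le3\cdot2^{-n}$ for $n>N$, and (8) gives
$$
\sup_\lambda|(f_n)_\lambda(z)|\le3\cdot2^{-n}e^{(\Re\Phi(z))^2}.
$$
We may therefore let $\lambda\to\infty$ term by term. We obtain $g_\lambda(z)\to\psi_N(z)$, uniformly in such $z$. With the Borel–Cantelli lemma, this proves all the convergence assertions.

For (ii), suppose that a meromorphic $F$ has nontangential limit $g$ on a set of positive measure. Privalov's construction gives a compact subset $T$ of this set, with $|T|>0$, such that $F$ is bounded and analytic in $\Omega_T$.

Fix $z\in\Omega_T$ and let $\omega$ be harmonic measure for $\Omega_T$ at $z$. By the F. and M. Riesz theorem, $\theta=\omega(T)>0$. Comparison with $\mathbb C_+$ gives $d\omega\le C\,dx$ on $T$, and $\int|S_n|\,d\omega\le\mathcal P[|S_n|](z)\le CM_n$. By Jensen's inequality,
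$$
\log|F(z)-S_n(z)|\le\int\log|F-S_n|\,d\omega\le\theta\log(CM_n^{-n})+\log(CM_n)\longrightarrow-\infty.
$$
This is impossible, because $S_n(z)-(-1)^n\to0$. ∎

### 3.2 The case $\gamma(E)>0$

**Theorem 3.** *Suppose $\gamma(E)>0$. Let $g\in L^2(E)$ satisfy $g_\lambda(x)=O(1)$ for a.e. $x\in\mathbb R\setminus E$. Then $g_\lambda$ converges locally uniformly in $\mathbb C_+$ to an analytic function $F$. Moreover:*

*(a) If $g_\lambda\to\psi$ locally uniformly on an open interval $J\subset\mathbb R\setminus E$, then $F$ has nontangential limit $\psi$ a.e. on $J$.*

*(b) If $I$ is a bounded open interval and the lengths $\ell_n$ of the components of $I\setminus E$ satisfy $\sum\ell_n^{1/4}<\infty$, then $F$ has nontangential limit $g$ a.e. on $E\cap I$.*

**Proof.** The sets $B_N=\{x\in\mathbb R\setminus E:\sup_{\xi\ge0}|G_\xi(x)|>N\}$, $N\ge1$, decrease to a null set. We estimate
$$
D=G_{\xi+s}-G_\xi
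$$
for large $\xi$, uniformly in $0\le s\le1$.

*Step 1: smallness far from $E$.* The functions $A_\eta$, $\eta\in\mathbb R$, are uniformly bounded on compact subsets of $\mathbb C\setminus E$. By hypothesis, $|A_\eta|\le Ce^{-\pi\eta}$ on some compact subset of $\mathbb R\setminus E$ of positive measure. The two constants theorem gives $a\in(0,1)$ such that
$$
|A_\eta(\zeta)|\le Ce^{-a\eta}\qquad(|\zeta|=R,\ \eta\in\mathbb R).
$$

Let $k$ be analytic with $|k|\le1$ on the strip $|\Im b|\le1$, and let $0<\epsilon\le1$. Shifting the contour in the Fourier transform shows that
$$
k(b)e^{-\epsilon b^2}=\int\widehat k_\epsilon(\eta)e^{-i\eta b}\,d\eta\quad(b\in\mathbb R),\qquad|\widehat k_\epsilon(\eta)|\le C\epsilon^{-1/2}e^{-|\eta|}.
$$
Hence $|\mathcal C(k(u)e^{-\epsilon u^2-i\xi u}g)|\le C\epsilon^{-1/2}e^{-a\xi}$ on the circle. Removing the factor $e^{-\epsilon u^2}$ costs at most $C\epsilon\int_Eu^2|g|\le C\epsilon$. With $\epsilon=e^{-a\xi}$ we obtain
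$$
|\mathcal C(k(u)e^{-i\xi u}g)(\zeta)|\le Ce^{-a\xi/2}\qquad(|\zeta|=R).\tag{12}
$$

*Step 2: smallness near $E$.* Fix $0<\delta<\gamma(E)$. For each large $n$ there is a polynomial $p$ with
$$
\deg p\le n,\qquad \|p\|_\sigma\le1,\qquad \int_E\log^+|p|=\delta n.
$$
Equality is obtained by scaling $p$ down. Reflecting its zeros into $\overline{\mathbb C_-}$, we may assume $|p(x+iy)|\ge|p(x)|$ for $y>0$. By (9), $|p|\le e^{C_1n}$ on $|\zeta|\le R$. Take $n=\lfloor a\xi/(2C_1)\rfloor$.

Fix $z=x+i/\xi$ with $x\in E$. Put $w=\Phi(z)$ and
$$
k(b)=\frac{e^{is\beta}-1}{e^w+e^b}=e^{-b}\,\frac{e^{is\beta}-1}{1-e^\beta},\qquad\beta=w-i\pi-b.
$$
For $|\Im b|\le1$ we have $|\Im\beta|\le\pi+1<2\pi$. So $k$ is analytic on this strip, and $|k(b)|\le C/(|e^b|+|e^w|)$. By (5),
$$
(1+|e^b|)\,|k(b)|\le C\xi.
$$

Set $v=k(u)e^{-i\xi u}g$, so that $\|(1+|m|)v\|_E\le C\xi$, and define
$$
W(\zeta)=\int_E\frac{m(\zeta)-m(t)}{t-\zeta}\,v(t)\,dt.
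$$
Since $m(z)-m(t)=e^w+e^{u(t)}$, formula (1) gives
$$
2\pi i\,D(z)=e^{\pi\xi+i\xi w}\,W(z),\qquad|W(z)|\le C\xi.\tag{13}
$$
Applying (12) to $k$ and $e^bk$, we get $|W|\le C\xi e^{-a\xi/2}$ on $|\zeta|=R$. Hence $|pW|\le C\xi$ on that circle.

With $r$ and $q$ as in (7),
$$
p(\zeta)\big(m(\zeta)-m(t)\big)=r(\zeta)-r(t)+q(\zeta)-q(t)+\big(p(t)-p(\zeta)\big)m(t).
$$
Thus $pW=X+Q$, where $Q$ is a polynomial and
$$
X(\zeta)=\int_E\frac{r(\zeta)-r(t)}{t-\zeta}\,v(t)\,dt.
$$
The function $X$ is analytic off $E$ and vanishes at infinity. So $Q(z)$ is the Cauchy integral of $pW$ over $|\zeta|=R$, and $|Q(z)|\le C\xi$.

Also $|r(z)|\le C\xi$, and $\int_E|rv|\le C\xi$ by (6). Therefore $|X(z)|\le C\xi^3$. Together with (13), this yields
$$
\log|D(x+i/\xi)|\le\xi\big(\pi-\Im\Phi(x+i/\xi)\big)-\log^+|p(x)|+C\log\xi.
$$
The first term on the right has integral $o(\xi)$ over $E$. Hence, for all $\xi\ge\xi_0$,
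$$
\int_E\log|D(x+i/\xi)|\,dx\le-c\xi.\tag{14}
$$

*Step 3: convergence in $\mathbb C_+$.* We may assume $D\not\equiv0$. The function $V=\mathcal P[\log^+|D|]-\log|D|$ is nonnegative and superharmonic in $\mathbb C_+$. It dominates the Poisson integral of its values on $\Im z=1/\xi$. So (14) gives $V\ge c\xi$ on the disc $|z-2i|\le1/2$. Comparison with the Green function with pole $2i$ gives
$$
V(z)\ge\frac{c_0\,\xi y}{1+|z|^2},\qquad z=x+iy\in\mathbb C_+.
$$

By (2), $D^\flat=e^{-\pi\xi\chi_{\mathbb R\setminus E}}|D|$ is bounded in $L^2(\mathbb R)$. On the line,
$$
\log^+|D|\le\log(2N)+\pi\xi\chi_{B_N}+\log(1+D^\flat).
$$
Jensen's inequality now gives, with constants independent of $N$,
$$
|D(z)|\le CN(1+y^{-1/2})\exp\Big\{\xi y\Big(\int_{B_N}\frac{dt}{|t-z|^2}-\frac{c_0}{1+|z|^2}\Big)\Big\}.\tag{15}
$$
On a compact subset of $\mathbb C_+$, the integral tends uniformly to zero as $N\to\infty$. So $|D|\le Ce^{-c\xi}$ there. It follows that $G_\xi$, and hence $g_\lambda$, converges to an analytic function $F$.

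*Step 4: boundary values.* We use a Khinchin–Ostrowski argument, in the manner of Khrushchev [5]. Let $T\subset\mathbb R$ be compact with $|T|>0$, and put $d(t)=\operatorname{dist}(t,T)$. Suppose that
$$
\int_{B_N}\frac{dt}{d^2}<\infty\ \text{ for some }N,\qquad\int_{\mathbb R\setminus T}\log^+\frac1d\,dt<\infty,\qquad G_\xi\to\psi\ \text{ in }L^2(T).\tag{16}
$$
We claim that $F$ has nontangential limit $\psi$ a.e. on $T$.

For $z\in\overline{\Omega_T}\cap\mathbb C_+$ we have $d(t)\le2|t-z|$. For large $N$, (15) therefore gives $|D(z)|\le Cy^{-1/2}e^{-c\xi y}$. Summing over unit steps in $\xi$, we obtain $|G_\xi(z)|\le Cy^{-3/2}$ on this set, for all $\xi\ge\xi_0$.

Choose $\xi_j\to\infty$ with $\sum\|G_{\xi_j}-\psi\|_{L^2(T)}<\infty$. Then $G^*=\sup_j|G_{\xi_j}|$ belongs to $L^2(T)$. Let $O$ be the outer function with modulus $1/(1+G^*)$ on $T$ and $\min(1,d^3)$ off $T$.

If $y=d(x)>0$, the interval $(x-y,x+y)$ misses $T$ and has harmonic measure $1/2$ at $x+iy$. On it $d\le2y$, so $|O(x+iy)|\le(2y)^{3/2}$. Thus the $H^2$ functions $OG_{\xi_j}$ are uniformly bounded a.e. on $\partial\Omega_T$, and hence in $\Omega_T$.

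By weak-star compactness in $H^\infty(\Omega_T)$, their limit $OF$ has boundary values $O\psi$ a.e. on $T$. At density points of $T$, nontangential approach in $\Omega_T$ and in $\mathbb C_+$ coincide. This proves the claim.

For (a), conditions (16) hold for every compact subinterval $T$ of $J$.

For (b), let $J_n^*$ be the open $\epsilon\ell_n^{1/3}$-neighborhood of the $n$th component of $I\setminus E$. Take $T=I'\setminus\bigcup J_n^*$, where $I'\subset I$ is a compact interval. Such sets lie in $E\cap I$ and exhaust it in measure.

The first condition in (16) follows from $\int_{I\setminus E}d^{-2}\le\epsilon^{-2}\sum\ell_n^{1/3}$. The lengths $L_i$ of the bounded components of $\mathbb R\setminus T$ satisfy $\sum L_i^{3/4}\le\sum|J_n^*|^{3/4}<\infty$, which gives the second. The third holds with $\psi=g$, by Proposition 1. ∎

**Corollary 1.** *Every continuous function on $\mathbb R\setminus E$ is the locally uniform limit of $g_\lambda$ for some $g\in L^2(E)$ if and only if $\gamma(E)=0$.*

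**Proof.** Theorem 2 gives sufficiency. If $\gamma(E)>0$, Theorem 3(a) and the Lusin–Privalov theorem show that a limit which vanishes on an interval vanishes identically. ∎

## 4 Applications

We first give geometric tests for the two cases. Put
$$
\kappa_k=\sup\{|U|:\ U\text{ is a union of at most }k\text{ intervals},\ |U\setminus E|\le e^{-k}\}.
$$

**Proposition 4.** *(a) If $\liminf\kappa_k=0$, then $\gamma(E)=0$.*

*(b) Let $I$ be a bounded open interval with $|E\cap I|>0$. If the components $J_n$ of $I\setminus E$ can be numbered so that $|J_n|\le Ce^{-cn}$, then $\gamma(E)>0$. In particular, $\gamma(E)>0$ whenever $E$ contains an interval.*

**Proof.** (a) Fix an integer $L\ge1$. Let $k\to\infty$ with $\kappa_k\to0$, and put $n=Lk$. Let $p$ be a real polynomial with $\deg p\le n$ and $\|p\|_\sigma\le1$. With $r=pm-q$ as in (7), set
$$
U_\pm=\{x\in(-R,R):\ |p|>e^k,\ |q|>e^k,\ \pm pq>0\}.
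$$
Recall that $m<0$ on $E$ and $m>0$ off $E$. So on $(U_+\cap E)\cup(U_-\setminus E)$ we have $pqm<0$, and hence $r^2\ge e^{2k}(1+m^2)$. By (6), this set has measure at most $\pi e^{-2k}\le e^{-k}$.

The set $U_-$ has at most $2n+1\le3Lk$ components. Splitting them into $3L$ groups gives $|U_-|\le3L\kappa_k$.

Next, where $|p|>e^{2k}$, $|q|\le e^k$ and $|u|\le k/2$, we have $r^2\ge e^{3k}(1+m^2)/8$. By (6), this set has measure $o(1)$. So does $\{|u|>k/2\}$. Altogether,
$$
|\{x\in E:|p(x)|>e^{2k}\}|=o(1),
$$
uniformly in $p$.

For complex $p$, apply this to its real and imaginary parts. We get
$$
\int_E\log^+|p|\le(2k+1)|E|+o(1)\,\log^+\max_E|p|.
$$
By (9), the last term is at most $o(1)\big(n+\int_E\log^+|p|\big)$. Therefore $\gamma(E)\le2|E|/L$, and $L$ is arbitrary.

(b) Enlarge $R$ so that $I\subset[-R/4,R/4]$. Let $E'=E\cup\bigcup_{j>n}J_j$, and define $\Phi',m',\sigma'$ from $E'$ as in Section 2. Let $\mathcal A$ be the set of endpoints of the $J_j$ with $j\le n$. Then $m'$ is analytic and real on $I\setminus\mathcal A$. So $\sigma'$ is carried by $\Sigma=\mathcal A\cup(\mathbb R\setminus I)$.

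Put $y=e^{-cn/3}$, so that $|E'\setminus E|\le Cy^3$. On $\Im z=y$ we have $|\Phi-\Phi'|\le Cy^2$, and hence $|m-m'|\le Cy$ by (5). If $\operatorname{dist}(t,\Sigma)\ge y^{1/4}$, then $\Im m'(t+iy)\le Cy^{1/2}$, and so
$$
\sigma([t-y,t+y])\le2y\,\Im m(t+iy)\le Cy^{3/2}.
$$
A covering by $O(1/y)$ such intervals gives
$$
\sigma\{t:\operatorname{dist}(t,\Sigma)\ge y^{1/4}\}\le Cy^{1/2}.\tag{17}
$$

Fix a compact $E_0\subset E\cap I$ of positive measure, a number $\epsilon>0$ and an integer $M\ge1$. Choose a polynomial $q$ with $0<q\le1$ on $[-R,R]$, such that $q\le1/2$ near $[-R,R]\setminus I$ and $q\ge e^{-\epsilon}$ on $E_0$. Put
$$
Q(x)=1-(1-x^2/R^2)^M,\qquad p(x)=q(x)^n\prod_{\alpha\in\mathcal A}Q(x-\alpha).
$$
Then $\deg p\le Ln$, where $L=\deg q+4M$.

On $E$ we have $0\le p\le1$. At points of $E$ within $y^{1/4}$ of $\Sigma$ we have $p\le\max(2^{-n},My^{1/2})$ for large $n$. By (17), $\|p\|_\sigma\le e^{-c_1n}$ for large $n$, with $c_1>0$ independent of $\epsilon$ and $M$.

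On the other hand, $\int_{-R}^R|\log Q|\to0$ as $M\to\infty$. For small $\epsilon$ and large $M$,
$$
\int_{E_0}\log p\ge-\epsilon n|E_0|-2n\int_{-R}^R|\log Q|\ge-\tfrac12c_1n|E_0|.
$$
Testing with $e^{c_1n}p$ gives $\gamma_{Ln}\ge c_1|E_0|/(2L)$ for all large $n$. Since $k\gamma_k$ is nondecreasing, $\gamma(E)>0$. ∎

**Example 1.** Let $\ell_1\ge\ell_2\ge\cdots>0$ be summable, with $\limsup\ell_n^{1/n}=1$, and let $h>0$. Cut $[0,h]$ at the points $h/2,\ h/4,\ 3h/4,\ h/8,\dots$, and insert an open gap of length $\ell_n$ at the $n$th cut. The result is a Cantor set $E$ of measure $h$.

The first $2^j-1$ gaps divide $E$ into pieces of measure $h2^{-j}$. Put $k=\lfloor\log^+(1/\ell_{2^j})\rfloor+1$. A set $U$ with $|U\setminus E|\le e^{-k}$ contains none of these gaps, so each of its intervals meets at most one piece. Hence
$$
\kappa_k\le kh2^{-j}+e^{-k}.
$$
Since $\ell_n$ is monotone and $\limsup\ell_n^{1/n}=1$, we have $k=o(2^j)$ along a subsequence. Thus $\gamma(E)=0$, and Theorem 2 applies.

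The Smith–Volterra–Cantor set is the case $h=1/2$ and $\ell_n=4^{-j}$ for $2^{j-1}\le n<2^j$.

This example is optimal with respect to gap lengths.

**Theorem 4.** *Let $\ell_1\ge\ell_2\ge\cdots>0$ be summable. Let $\mathcal E$ be the family of compact sets of positive measure whose bounded complementary intervals have these lengths. The following are equivalent.*

1. *$\limsup\ell_n^{1/n}<1$.*
2. *For every $E\in\mathcal E$, each $g\in L^2(E)$ with $g_\lambda(x)=O(1)$ for a.e. $x\in\mathbb R\setminus E$ is, a.e. on $E$, the nontangential limit of a function analytic in $\mathbb C_+$.*
3. *For every $E\in\mathcal E$, the only $g\in L^2(E)$ with $g_\lambda\to0$ locally uniformly on $\mathbb R\setminus E$ is $g=0$.*

**Proof.** Assume 1, and take a bounded open interval $I\supset E$. Proposition 4(b) gives $\gamma(E)>0$, and Theorem 3(b) gives 2. Under the hypothesis of 3, Theorem 3(a) and the Lusin–Privalov theorem give $F=0$. Then $g=0$ by Theorem 3(b).

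If 1 fails, take the set of Example 1 and apply Theorem 2(ii) with $\psi=0$. The resulting $g$ violates both 2 and 3. ∎

**Example 2.** For any $E$ and $g=1$, Proposition 1 gives $g_\lambda=1-e^{i\xi\Phi}$. These functions are bounded by $2$ on $\mathbb R\setminus E$ and tend to $F=1$ in $\mathbb C_+$. They diverge at each $x\in\mathbb R\setminus E$ with $\Phi(x)\ne0$. So in Theorem 3 one can conclude neither that $F\in H^2$ nor that $g_\lambda$ converges on the line.

**Remark.** Two questions are left open. We do not know whether the gap condition in Theorem 3(b) can be dropped, or whether the data in Theorem 2 can be taken continuous.
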